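# Gaussian Process Bandit Optimization of a Fixed Function: Three Batches or log log T

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many batches Gaussian process (GP) bandit optimization requires when the unknown function is held fixed as the horizon $T$ grows. In the minimax theory of Li and Scarlett (2022), the squared exponential (SE) and Matérn kernels behave alike: any constant number of batches costs a polynomial factor in regret. We show that for the SE kernel, no single function forces this cost. One three-batch algorithm attains regret $O(\sqrt T)$ on every function in the Reproducing Kernel Hilbert Space (RKHS), with a function-dependent constant and no assumption on the maximizers. The third batch is necessary: with two batches in dimension $d$, the optimal rate is exactly $\sqrt T(\log T/\log\log T)^{1+d/2}$, compared with a minimax rate of about $T^{2/3}$. For the Matérn kernel, in contrast, every algorithm has a single function on which the minimax exponent persists. For a broad family of stationary kernels, an integral test on the spectral density decides which behavior occurs.

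## 1 INTRODUCTION

GP bandit optimization seeks the maximum of an unknown function of bounded RKHS norm from noisy and costly evaluations. When evaluations can run in parallel, the main cost is often the number of times one must wait for results, that is, the number of batches $B$.

Li and Scarlett (2022) showed that $O(\log\log T)$ batches suffice for near-optimal regret. For constant $B$ and pre-specified batch lengths, they showed that the minimax regret is, up to logarithmic factors,
$$T^{\frac{1-\eta}{1-\eta^B}},\qquad \eta=\tfrac12\ \ \text{(SE)},\qquad \eta=\tfrac{\nu}{2\nu+d}\ \ \text{(Matérn)}. \tag{1}$$
Their lower bound chooses a new hard function for each $T$. In this paper, we ask how far (1) can be improved when the function is chosen first and the horizon then grows. The two kernels turn out to give opposite answers.

### 1.1 Related Work

The closest work is that of Li and Scarlett (2022), whose Batched Pure Exploration (BPE) algorithm attains (1), and its refinement by Ma, Chen and Scarlett (2026). The latter extends the lower bound to adaptively chosen batch lengths and shows that $(1+o(1))\log_{1/\eta}\log T$ batches are necessary for near-optimal regret. Both follow work on finitely many arms (Perchet et al., 2016; Gao et al., 2019). Lower bounds without batching were given by Scarlett et al. (2017), Iwazaki (2026), and Ma and Scarlett (2026). All of these kernel lower bounds let the function depend on $T$.

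Better rates are known under assumptions on the shape of the maximum. For a unique interior maximizer with a nonsingular Hessian, see Polyak and Tsybakov (1990) and the two-stage design of Belitser et al. (2012), whose idea of zooming in we use in our second batch. Bull (2015) treats finitely many maxima of prescribed polynomial types with a sequential algorithm. Functions in the SE RKHS need not satisfy such assumptions. Their maxima can be degenerate to any finite order, lie on the boundary, or form singular sets of positive dimension.

Rates for a fixed target are known in statistics as individual or universal rates (Antos et al., 2000; Bousquet et al., 2021). Our algorithm combines two ideas from outside the bandit literature. The first is to accept the earliest plausible hypothesis in a countable list (Cover, 1973; Dembo and Peres, 1994). The second is to make a singular system of equations nonsingular by adjoining derivatives (Wilkie, 1996; Leykin et al., 2006).

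### 1.2 Contributions

We determine the optimal fixed-function rate for the SE kernel for every $B\ge2$, and the optimal exponent for the Matérn kernel. Write $L_T=\log T/\log\log T$.

| Setting | Minimax rate, up to logarithms | Fixed-function rate |
|---|---|---|
| SE, $B=2$ | $T^{2/3}$ | $\sqrt T\,L_T^{1+d/2}$ |
| SE, constant $B\ge3$ | $T^{2^{B-1}/(2^B-1)}$ | $\sqrt T$ |
| Matérn, constant $B$ | $T^{(1-\eta)/(1-\eta^B)}$ | same exponent |

Thus exactly three batches are needed for $\sqrt T$ regret with the SE kernel, whereas order $\log\log T$ batches remain necessary for near-optimal regret with the Matérn kernel. We locate the boundary between the two cases at quasi-analyticity of the RKHS. We also show that, up to logarithms, the SE improvement costs less than one batch of worst-case performance.

## 2 PROBLEM SETUP

The domain is $\mathcal X=[-1,1]^d$, and $x^{(i)}$ denotes the $i$-th coordinate of $x$. At time $t$, the algorithm selects $x_t\in\mathcal X$, which produces $y_t=f(x_t)+\epsilon_t$ with i.i.d. noise $\epsilon_t\sim N(0,\sigma^2)$, $\sigma>0$. With $\Delta(x)=\max_{\mathcal X}f-f(x)$, the cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

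The batches end at times $0=t_0\le t_1\le\dots\le t_B=T$. The points in batch $i$ depend only on a random seed and the observations up to time $t_{i-1}$. Our algorithms use pre-specified batch lengths, while our lower bounds allow $t_i$ to be chosen at time $t_{i-1}$. An *algorithm* specifies such a strategy for every $T$.

We write $O_f(\cdot)$ when the implied constant may depend on $f$, and $\widetilde O(\cdot)$ hides powers of $\log T$. The dimension, noise level and kernel are fixed.

We consider stationary kernels $k(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}S(\omega)\,d\omega$, where $S$ is a positive probability density. The RKHS $\mathcal H_k$ consists of the real functions $f(x)=\int e^{\mathrm i\omega\cdot x}\hat f(\omega)\,d\omega$ with $\|f\|_k^2=\int|\hat f|^2/S<\infty$. Its ball of radius $\Psi>0$ is $\mathcal F_k(\Psi)$. By Cauchy–Schwarz, whenever the right-hand side is finite,
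$$|\partial^\alpha f(x)|^2\le\|f\|_k^2\int\|\omega\|^{2|\alpha|}S(\omega)\,d\omega. \tag{2}$$
For the Matérn kernel, $S(\omega)\asymp(1+\|\omega\|^2)^{-\nu-d/2}$. For the SE kernel with length-scale $l$, $S$ is the $N(0,l^{-2}I)$ density. In that case, Cauchy–Schwarz also shows that $f$ extends to an entire function with
$$|f(x+\mathrm i y)|\le\|f\|_k\,e^{\|y\|^2/l^2}. \tag{3}$$

Let $(\mathsf M_m)_{m\ge0}$ be a positive log-convex sequence with $\sum_{m\ge1}\mathsf M_{m-1}/(m\mathsf M_m)=\infty$. Its *class* consists of the smooth functions $g$ on open sets with the following property: for some $j\ge0$, every compact subset admits a constant $A$ such that $|\partial^\alpha g|\le A^{|\alpha|+1}|\alpha|!\,\mathsf M_{|\alpha|+j}$ there for all $\alpha$. We call $f$ *quasi-analytic* if it belongs to such a class on a neighborhood of $\mathcal X$. The choice $\mathsf M_m\equiv1$ gives the real-analytic functions, which include the SE RKHS.

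**Lemma 1** (Bierstone and Milman, 2004, Sections 3–4). *Each such class contains the polynomials and is closed under sums, products, derivatives, composition, and implicit functions. If a member has all derivatives of positive order equal to zero at a point, then it is constant near that point.*

## 3 TWO OR THREE BATCHES

In this section, we give an algorithm for quasi-analytic functions and prove that it is optimal for the SE kernel.

### 3.1 Upper Bound

A first batch of $\sqrt T$ samples determines $f$ to accuracy about $\epsilon=T^{-1/4}$, and we need a point whose gap is about $\epsilon^2$. Maximizing the estimate does not achieve this. For $f(x)=-x^{2q}$, an error of $\epsilon x$ moves the maximizer to a point with gap of order $\epsilon^{2q/(2q-1)}$. However, the maximizer is also a simple zero of the $(2q-1)$-th derivative, and a simple zero moves by only $O(\epsilon)$. We show that a stable description of this kind can always be found in one countable list.

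A *template* is a triple $(F,K,P)$, where:

- $F$ is a face of $\mathcal X$, possibly a vertex or $\mathcal X$ itself;
- $K$ is a nonempty closed box with rational corners in the relative interior of $F$;
- $P$ is a $d$-tuple of polynomials with rational coefficients in the coordinates and in finitely many symbols $\partial^\alpha g$.

Substituting a smooth function $g$ gives a map $P[g]:\mathcal X\to\mathbb R^d$. Fix an enumeration $(F_j,K_j,P_j)_{j\ge1}$ of the templates, and let $m_j\ge2$ exceed every derivative order in $P_j$. Define the *defect*
$$D_j(g,x)=\|P_j[g](x)\|+\big(1-s_{\min}(\nabla P_j[g](x))\big)_++\max_{\mathcal X}g-g(x),$$
where $s_{\min}$ denotes the smallest singular value. Template $j$ is *valid* for $f$ if $D_j(f,x)=0$ for some $x\in K_j$.

The following lemma adapts the desingularization argument of Wilkie (1996) to maximizers.

**Lemma 2.** *Every quasi-analytic function has a valid template.*

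*Proof.* Let $\mathcal A$ be the ring generated by the rationals, the coordinates, and all $\partial^\alpha f$. It is closed under differentiation. Fix a maximizer $z$ and let $\mathcal I=\{p\in\mathcal A:p(z)=0\}$. Choose $\mathbf p=(p_1,\dots,p_q)$ in $\mathcal I$ whose gradients at $z$ form a basis of $\operatorname{span}\{\nabla p(z):p\in\mathcal I\}$. We include $x^{(i)}-z^{(i)}$ among them whenever $z^{(i)}=\pm1$. If $q=d$, set $z'=z$ and $P[f]=\mathbf p$.

Otherwise, order the coordinates so that $J=(\partial_bp_a)_{a,b\le q}$ is invertible at $z$, with $\det J=1$ if $q=0$. Near $z$, the set $\{\mathbf p=0\}$ is a graph $u\mapsto\zeta(u)$ over the last $d-q$ coordinates, with $\zeta(u_0)=z$. By Lemma 1, $f\circ\zeta$ lies in the class of $f$. The coordinates equal to $\pm1$ are constant on the graph, so the graph stays in $\mathcal X$ near $z$. Hence $f\circ\zeta$ has a local maximum at $u_0$.

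For $i>q$, define $V_i:\mathcal A\to\mathcal A$ by
$$V_ip=(\det J)\,\partial_ip-\sum_{b\le q}\big(\operatorname{adj}(J)\,\partial_i\mathbf p\big)_b\,\partial_bp.$$
Implicit differentiation gives
$$\partial_i(p\circ\zeta)=\frac{(V_ip)\circ\zeta}{(\det J)\circ\zeta}. \tag{4}$$
If $p\in\mathcal I$, then $\nabla p(z)$ is normal to the graph, so $V_ip\in\mathcal I$. Using (4) and induction on the order, all derivatives of $p\circ\zeta$ therefore vanish at $u_0$, for every $p\in\mathcal I$.

The local maximum gives $V_if\in\mathcal I$. By (4), all derivatives of $f\circ\zeta$ of positive order vanish at $u_0$, so $f\circ\zeta$ is constant near $u_0$ by Lemma 1. Pick a nearby $u'$ with rational coordinates. Then $z'=\zeta(u')$ is a maximizer. Let $P[f]$ consist of $\mathbf p$ and the functions $x^{(i)}-z'^{(i)}$ for $i>q$.

In both cases, $P[f]$ has entries in $\mathcal A$, vanishes at the maximizer $z'$, and has an invertible Jacobian there. Multiply $P$ by an integer so that $s_{\min}\ge1$, and choose $F$ and $K$ with $z'\in K$. ∎

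We estimate $f$ using the Chebyshev polynomials $\mathsf T_q(\cos\theta)=\cos q\theta$. Let $\phi_0=1$, $\phi_q=\sqrt2\,\mathsf T_q$ for $q\ge1$, and $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(x^{(i)})$. These functions are orthonormal under the product arcsine distribution. Given $N$ samples from that distribution, the *order-$n$ estimate* is
$$\sum_{\alpha\in\{0,\dots,n-1\}^d}\hat c_\alpha\phi_\alpha,\qquad \hat c_\alpha=\frac1N\sum_t y_t\phi_\alpha(x_t).$$

**Algorithm 1** (Template Search). The inputs are $T$, $B\in\{2,3\}$, and an order $n$ if $B=2$. Set $\rho=T^{-1/6}$. Set $N=\lceil\sqrt T\rceil$ if $B=3$, and $N=\lceil\sqrt T\,n^{1+d/2}\rceil$ if $B=2$. Stop whenever $T$ points have been selected.

1. *First batch.* Sample $2N$ independent points from the product arcsine distribution. Let $g_j$ be the estimate of order $\lceil T^{1/(24(d+2m_j))}\rceil$ from the first $N$ of them.
2. Take the smallest $j\le T$ with $\min_{x\in K_j}D_j(g_j,x)\le\rho$, or $j=1$ if there is none. Let $a$ attain this minimum. From now on, gradients and Hessians refer to the free coordinates of $F_j$, and $\Pi$ is the projection onto $F_j$.
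3. Form an estimate $v$ of $\nabla f(a)$:
   - If $B=2$, let $v=\nabla\tilde g(a)$, where $\tilde g$ is the order-$n$ estimate from the other $N$ samples.
   - If $B=3$, use a *second batch* that samples each of the $2d$ points $\Pi(a\pm\rho e_i)$ exactly $\lceil T^{5/6}\rceil$ times. For each free coordinate $i$, let $v_i$ be the difference of the two sample means divided by $2\rho$.
4. *Last batch.* With $\hat H=-\nabla^2g_j(a)$, spend all remaining rounds at
$$\hat x=\Pi\big(a+\hat H(\hat H^2+\rho I)^{-1}v\big).$$

The algorithm uses neither the kernel parameters, the RKHS norm, nor the noise level.

**Theorem 1.** *Under the setup of Section 2, Algorithm 1 satisfies the following.*

1. *With $B=3$, we have $\mathbb E[R_T]=O_f(\sqrt T)$ for every quasi-analytic $f$, and in particular for every $f$ in the SE RKHS.*
2. *With $B=2$ and $n=\lceil L_T\rceil$, we have $\mathbb E[R_T]=O_f(\sqrt T\,L_T^{1+d/2})$ for every $f$ in the SE RKHS.*
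3. *With $B=2$ and $n=\lceil T^{2\varepsilon/(d+2)}\rceil$, where $0<\varepsilon<\frac12$, we have $\mathbb E[R_T]=O_f(T^{1/2+\varepsilon})$ for every quasi-analytic $f$.*

The proof is in Appendix A.1. Only finitely many templates precede the first valid one, and each of them is eventually rejected. The valid template places $a$ within $\rho$ of a maximizer. This is accurate enough in directions where the Hessian vanishes, since $T\rho^3=\sqrt T$. The regularized Newton step corrects the other directions.

**Remark 1.** By (1), the constants in Theorem 1 cannot be uniform over $\mathcal F_k(\Psi)$. They depend on the position of the first valid template, and we make no claim of computational efficiency.

### 3.2 Lower Bound

Both SE rates in Theorem 1 are optimal up to constant factors.

**Theorem 2.** *For the SE kernel and any $\Psi>0$, there is $c>0$ such that:*

1. *For every two-batch algorithm, there is a single $f\in\mathcal F_k(\Psi)$ with $\mathbb P\big(R_T\ge c\sqrt T\,L_T^{1+d/2}\big)\ge\frac34$ for infinitely many $T$.*
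2. *For every algorithm, even a fully sequential one, there is a single $f\in\mathcal F_k(\Psi)$ with $\mathbb P\big(R_T\ge c\sqrt T\big)\ge\frac34$ for infinitely many $T$.*

The proof is in Appendix A.2 and uses a Gaussian prior that does not depend on $T$. After a first batch of size $N_1\approx\sqrt T$, the gradient still has posterior variance of order at least $L_T^{d+2}/N_1$ at most locations. We show this with localized polynomials of degree proportional to $L_T$; Iwazaki (2026) used polynomials of this degree for minimax bounds on the sphere. Part 2 is the familiar $\sqrt T$ barrier (cf. Scarlett, 2018), which we include for completeness.

### 3.3 Retaining a Worst-Case Guarantee

Algorithm 1 can be combined with BPE to control the worst case as well.

**Proposition 1.** *For the SE kernel and any constant $B\ge2$, there is a $B$-batch algorithm with $\mathbb E[R_T]=\widetilde O_f(\sqrt T)$ for every $f\in\mathcal F_k(\Psi)$, and*
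$$\sup_{f\in\mathcal F_k(\Psi)}\mathbb E[R_T]=\widetilde O\big(T^{1/2+2^{-B}}\big).$$

The proof is in Appendix A.3. For comparison, the minimax exponent with $B-1$ batches is $\frac12+\frac1{2^B-2}$, which is strictly larger.

## 4 KERNELS THAT NEED A GROWING NUMBER OF BATCHES

In this section, we show that the improvement disappears once the RKHS contains functions with flat tops.

### 4.1 Lower Bound

A *plateau* for a cube $Q$ is a function $\varphi\in\mathcal H_k$ with $0\le\varphi\le1$ that vanishes outside the interior of $Q$ and equals $1$ on a smaller cube. All cubes here have positive side length. We say that $k$ *has plateaus* if every cube has one.

**Theorem 3.** *Let $k$ have plateaus and set $\eta=\frac12$, or let $k$ be the Matérn kernel and set $\eta=\frac{\nu}{2\nu+d}$. Fix a positive sequence $a_T\to0$ and an infinite set $\mathcal T$ of horizons. For every algorithm with at most $B=B(T)$ batches, there is a single $f\in\mathcal F_k(\Psi)$ such that*
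$$\mathbb E[R_T]\ge a_T\,B^{-2}\,T^{\frac{1-\eta}{1-\eta^B}}\qquad\text{for infinitely many }T\in\mathcal T.$$

The proof is in Appendix A.4. It applies the change-of-measure argument of Gao et al. (2019) and Ma, Chen and Scarlett (2026) repeatedly, hiding each new bump on the flat top of the previous one.

For constant $B$, the Matérn exponent in (1) therefore cannot be improved for fixed functions. Moreover, if $B(T)\le(1-\delta)\log_{1/\eta}\log T$, then
$$T^{\frac{1-\eta}{1-\eta^B}}\ge T^{1-\eta}\exp\big((1-\eta)(\log T)^\delta\big).$$
Taking $a_T=1/\log T$ shows that regret $\widetilde O_f(T^{1-\eta})$ on every $f\in\mathcal F_k(\Psi)$ requires $B(T)\ge(1-o(1))\log_{1/\eta}\log T$.

### 4.2 The Dividing Line

Call $k$ *regular* if $S(\omega)\asymp e^{-W(\|\omega\|)}$ for a continuous $W$ that, for large $r$, is continuously differentiable with $rW'(r)$ nondecreasing and $W'(r)$ monotone. The SE and Matérn kernels are regular.

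**Theorem 4.** *For a regular kernel, the following are equivalent:*

1. *Some algorithm with a bounded number of batches has $\mathbb E[R_T]\le T^{1/2+o(1)}$ for every fixed $f\in\mathcal F_k(\Psi)$.*
2. *Some three-batch algorithm has $\mathbb E[R_T]=O_f(\sqrt T)$ for every $f\in\mathcal F_k(\Psi)$.*
3. *$\int_1^\infty W(r)\,r^{-2}\,dr=\infty$.*

The proof is in Appendix A.5. Classical arguments of Denjoy–Carleman and Ingham (1934) type show that the RKHS is quasi-analytic when the integral diverges, and has plateaus when it converges.

For example, if $S(\omega)\propto\exp(-\|\omega\|^b)$ with $b>0$, three batches suffice exactly when $b\ge1$. If $S(\omega)\propto\exp(-\|\omega\|/\log^b(e+\|\omega\|))$, they suffice exactly when $b\le1$. On the other side of either threshold, $B$ batches force the exponent $2^{B-1}/(2^B-1)$.

## 5 CONCLUSION

We determined how far the guarantees of Li and Scarlett (2022) can be improved for a fixed function. For the SE kernel, three batches attain the sequential rate $\sqrt T$, and two batches lose exactly a factor of order $L_T^{1+d/2}$. For the Matérn kernel, neither the exponent nor the order of the number of batches can be improved. It remains open whether the worst-case exponent in Proposition 1 is the best possible for $B\ge3$.

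## References

- Antos, A., Györfi, L., and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference*.
- Belitser, E., Ghosal, S., and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.*
- Bierstone, E. and Milman, P. D. (2004). Resolution of singularities in Denjoy–Carleman classes. *Selecta Math.*
- Bousquet, O., Hanneke, S., Moran, S., van Handel, R., and Yehudayoff, A. (2021). A theory of universal learning. *STOC*.
- Bull, A. D. (2015). Adaptive-treed bandits. *Bernoulli*.
- Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.*
- Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.*
- Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
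- Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.*
- Iwazaki, S. (2026). Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.
- Leykin, A., Verschelde, J., and Zhao, A. (2006). Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.*
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Ma, C., Chen, K., and Scarlett, J. (2026). Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627.
- Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.*
- Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problemy Peredachi Informatsii*.
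- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*

## A PROOFS OF MAIN RESULTS

Throughout, $T$ is sufficiently large, and $c,C>0$ denote constants independent of $T$ that may change from line to line.

### A.1 Proof of Theorem 1 (Upper Bounds)

Fix a quasi-analytic $f$. Constants in this proof may depend on $f$. Let $\|g\|_{C^m}=\max_{|\alpha|\le m}\sup_{\mathcal X}|\partial^\alpha g|$.

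**Step 1: Estimation.** Let $c_\alpha=\mathbb E[\hat c_\alpha]$ be the Chebyshev coefficients of $f$. Up to normalization, they are the Fourier coefficients of the smooth periodic function $f(\cos\theta_1,\dots,\cos\theta_d)$. Hence, for every $m$,
$$b_m(n):=\sum_{\|\alpha\|_\infty\ge n}\|\alpha\|_\infty^{2m}|c_\alpha|$$
decays faster than any power of $n$.

The variables $y_t\phi_\alpha(x_t)$ are sub-Gaussian uniformly in $\alpha$. With probability at least $1-1/T$, we therefore have $|\hat c_\alpha-c_\alpha|\le C\sqrt{\log T/N}$ for all $\alpha\in\{0,\dots,T\}^d$. Markov's polynomial inequality gives $|\mathsf T_q^{(m)}|\le q^{2m}$ on $[-1,1]$. On this event, the estimate $g$ of any order $n\le T$ satisfies
$$\|g-f\|_{C^m}\le C\Big(n^{d+2m}\sqrt{\log T/N}+b_m(n)\Big). \tag{5}$$

Let $j^*$ be the first valid template, which exists by Lemma 2. For each $j\le j^*$, (5) bounds $\|g_j-f\|_{C^{m_j}}$ by $CT^{-5/24}\sqrt{\log T}$. Thus the event
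$$\mathcal E=\big\{\|g_j-f\|_{C^{m_j}}\le T^{-1/5}\text{ for all }j\le j^*\big\}$$
has probability at least $1-1/T$. It depends only on the first $N$ samples, and its complement contributes $O_f(1)$ to the expected regret. We work on $\mathcal E$ from now on.

**Step 2: Selecting the template.** Polynomials are Lipschitz on bounded sets, and $s_{\min}$ and the maximum are Lipschitz. Hence
$$\sup_{x\in K_j}|D_j(g_j,x)-D_j(f,x)|\le CT^{-1/5}\qquad(j\le j^*).$$
For $j<j^*$, compactness gives $\min_{K_j}D_j(f,\cdot)>0$. Since $T^{-1/5}=o(\rho)$ and $\rho\to0$, the algorithm selects $j^*$, and $D_{j^*}(f,a)\le CT^{-1/5}$.

Let $Z$ be the set of zeros of $D_{j^*}(f,\cdot)$ in $K_{j^*}$. Near any $z\in Z$, the singular value condition gives $\|P_{j^*}[f](x)\|\ge\|x-z\|/2$. The compact set $Z$ is therefore finite. Outside these neighborhoods, $D_{j^*}(f,\cdot)$ is bounded away from zero on $K_{j^*}$. It follows that
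$$D_{j^*}(f,x)\ge c\operatorname{dist}(x,Z)\qquad(x\in K_{j^*}).$$
Thus $\|a-z\|\le\rho$ for some $z\in Z$. This $z$ is a maximizer in the relative interior of $F_{j^*}$. In the free coordinates, $\nabla f(z)=0$ and $H:=-\nabla^2f(z)\succeq0$.

**Step 3: The Newton step.** We claim that for any $v$, with $e=\|v-\nabla f(a)\|$,
$$\Delta(\hat x)\le C(\rho^3+e^2). \tag{6}$$
This is trivial if $F_{j^*}$ is a vertex. Otherwise, $\|\hat H-H\|\le C\rho$, and $H$ is one of finitely many fixed matrices. Each eigenvalue of $\hat H$ is therefore either at most $C\rho$ in absolute value, or lies in $[c,C]$. The matrix $\Gamma=\hat H(\hat H^2+\rho I)^{-1}$ then satisfies
$$\|\Gamma\|\le C,\qquad\|I-\Gamma\hat H\|\le1,\qquad\hat H(I-\Gamma\hat H)=\rho\,\Gamma.$$

By Taylor's theorem, $v=-\hat H(a-z)+\xi$ with $\|\xi\|\le e+C\rho^2$. Therefore
$$w:=a+\Gamma v-z=(I-\Gamma\hat H)(a-z)+\Gamma\xi$$
satisfies $\|w\|\le C(\rho+e)$ and $\|\hat Hw\|\le C(\rho^2+e)$. Using $\|\hat H-H\|\le C\rho$ again gives $\|Hw\|\le C(\rho^2+e)$. The nonzero eigenvalues of $H$ are at least $c$, so $w^\top Hw\le C\|Hw\|^2$.

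If $e$ is below a small constant, then $z+w\in F_{j^*}$, and
$$\Delta(\hat x)\le\tfrac12w^\top Hw+C\|w\|^3\le C(\rho^3+e^2).$$
For larger $e$, (6) holds because $f$ is bounded.

**Step 4: Three batches.** The first batch costs $O_f(\sqrt T)$. Every point of the second batch lies in $F_{j^*}$ within $2\rho$ of $z$, so that batch costs at most $CT^{5/6}\rho^2=C\sqrt T$.

For free coordinates, the points $a\pm\rho e_i$ already lie in $F_{j^*}$. The central differences thus have bias at most $C\rho^2$ and variance at most $C\rho^{-2}T^{-5/6}=CT^{-1/2}$. By (6), the last batch costs $O_f(\sqrt T)$ in expectation. This proves part 1.

**Step 5: Two batches.** Condition on the first $N$ samples. For a free coordinate $i$, the estimate $v_i$ is an average of $N$ independent copies of $y\sum_\alpha\partial_i\phi_\alpha(a)\phi_\alpha(x)$. By orthonormality, its variance is at most
$$\frac CN\sum_{\alpha\in\{0,\dots,n-1\}^d}(\partial_i\phi_\alpha(a))^2\le\frac{Cn^{d+2}}N.$$
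Here we used $|\mathsf T_q'(u)|\le q/\sqrt{1-u^2}$ and the fact that the free coordinates of $K_{j^*}$ are bounded away from $\pm1$. The bias is at most $Cb_1(n)$. Hence (6) gives
$$\mathbb E[R_T]\le C\Big(N+\sqrt T+\frac{Tn^{d+2}}N+Tb_1(n)^2\Big)\le C\Big(\sqrt T\,n^{1+d/2}+Tb_1(n)^2\Big).$$
Part 3 follows from the rapid decay of $b_1$.

For part 2, let $q=\|\alpha\|_\infty\ge2$. In a coordinate attaining this maximum, apply Cauchy's estimate on the Bernstein ellipse of parameter $s>1$. Imaginary parts on this ellipse are at most $s/2$, so (3) gives $|c_\alpha|\le Cs^{-q}e^{s^2/(4l^2)}$. Taking $s=\sqrt q$ and summing yields $b_1(n)\le C^nn^{-n/2}$. For $n=\lceil L_T\rceil$, this is $T^{-1/2+o(1)}$, which proves part 2. ∎

### A.2 Proof of Theorem 2 (Lower Bounds for the SE Kernel)

Constants in this proof depend only on $(d,l,\sigma,\Psi)$.

**The prior.** Let $G(x)=e^{-\|x\|^2/(2l^2)}$. The functions $\psi_\alpha(x)=G(x)x^\alpha/(l^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H_k$ (Steinwart et al., 2006). Draw
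$$f=\sum_\alpha2^{-|\alpha|}\xi_\alpha\psi_\alpha,\qquad\xi_\alpha\text{ i.i.d. }N(0,1).$$
This defines a Gaussian measure on $\mathcal H_k$ with full support.

Let $\mathcal G\subset\mathcal F_k(\Psi)$ be a small ball around $\Psi G/2$, and let $p=\mathbb P(f\in\mathcal G)>0$. By (2), its members are $C^2$-close to $\Psi G/2$. If the radius is small enough, each $f\in\mathcal G$ has a unique maximizer $x^*\in[-\frac12,\frac12]^d$, and
$$\|\nabla f(x)\|\le C\|x-x^*\|,\qquad\|x-x^*\|^2\le C\Delta(x)\qquad(x\in\mathcal X). \tag{7}$$

Let $U$ denote the claimed rate, either $\sqrt T\,L_T^{1+d/2}$ or $\sqrt T$. It suffices to show that, for some $c>0$ and all large $T$,
$$\mathbb P(f\in\mathcal G,\ R_T<cU)\le p/5. \tag{8}$$
Indeed, Fatou's lemma then gives an $f\in\mathcal G$ with $\liminf_T\mathbb P(R_T<cU\mid f)<\frac14$. We prove (8) conditionally on the algorithm's seed.

**Posterior variances.** Given the first $s$ observations, $f$ is Gaussian, with the same covariance as if $x_1,\dots,x_s$ had been fixed in advance. The posterior variance of $\partial_1f(x)$ is thus
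$$V_s(x)=\min_{w\in\mathbb R^s}\Big\{\sum_\alpha4^{-|\alpha|}\Big(\partial_1\psi_\alpha(x)-\sum_{t\le s}w_t\psi_\alpha(x_t)\Big)^2+\sigma^2\|w\|^2\Big\}.$$
For a finite sum $h=\sum h_\alpha\psi_\alpha$, write $\|h\|_*^2=\sum4^{|\alpha|}h_\alpha^2$. Cauchy–Schwarz gives
$$V_s(x)\ge\frac{(\partial_1h(x))^2}{\|h\|_*^2+\sigma^{-2}\sum_{t\le s}h(x_t)^2}. \tag{9}$$
The choice $h(y)=G(y)(y^{(1)}-x^{(1)})$ yields
$$V_s(x)\ge\frac{c}{1+\sum_{t\le s}\|x_t-x\|^2}. \tag{10}$$
The same argument applies in every direction, so the prior covariance of $\nabla f(x)$ is at least $cI$ on $\mathcal X$.

Finally, if $x$ is determined by the first $s$ observations, the Gaussian density bound gives
$$\mathbb P\big(|\partial_1f(x)|^2\le\theta V_s(x)\big)\le\sqrt\theta\qquad(\theta>0). \tag{11}$$

**Part 2.** Suppose that $f\in\mathcal G$ and $R_T<\theta\sqrt T$, where $\theta\le1$. At least $T/2$ indices $t$ have $\Delta(x_t)\le2\theta/\sqrt T$. For each of them, (7) gives
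$$\sum_{s<t}\|x_s-x_t\|^2\le C\big(R_T+T\Delta(x_t)\big)\le C\sqrt T.$$
By (7) and (10), each of them therefore satisfies $|\partial_1f(x_t)|^2\le C\theta V_{t-1}(x_t)$. By (11) and Markov's inequality, the probability that at least $T/2$ indices satisfy this is at most $2\sqrt{C\theta}$. Taking $\theta$ small proves (8).

**Part 1.** Let $N_1$ be the length of the first batch. If $N_1\ge U$, then (7), (10) and (11), with $s=0$, give $\mathbb P(f\in\mathcal G,\ \Delta(x_t)\le\theta)\le C\sqrt\theta$ for each $t\le N_1$. Markov's inequality gives $\mathbb P(f\in\mathcal G,\ R_T<\theta U/2)\le2C\sqrt\theta$, which proves (8). We may therefore assume $N_1<U\le T/2$.

*Localized test functions.* Let $n$ be the largest odd integer not exceeding $L_T/(4(d+1))$. The polynomial $\chi(u)=\mathsf T_n(u/2)/(nu/2)$ satisfies $|\chi(0)|=1$. Since $\mathsf T_n(\sin\vartheta)=\pm\sin n\vartheta$, it also satisfies
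$$|\chi(u)|\le\min\Big\{1,\frac2{n|u|}\Big\}\le\frac3{1+n|u|}\qquad(|u|\le2).$$
For $x\in\mathcal X$, define
$$h_x(y)=G(y)\,\mathsf T_n\Big(\frac{y^{(1)}-x^{(1)}}2\Big)\prod_{i=1}^d\chi\big(y^{(i)}-x^{(i)}\big).$$
Then $|\partial_1h_x(x)|=G(x)n/2\ge cn$. The polynomial multiplying $G$ has degree at most $(d+1)n$, and the absolute values of its coefficients sum to at most $C^n$. Hence
$$\|h_x\|_*^2\le C^n\,((d+1)n)!\le T^{1/4+o(1)}.$$

Measure the concentration of the first batch near $x$ by
$$\Phi(x)=\sum_{t\le N_1}\prod_{i=1}^d\big(1+n|x_t^{(i)}-x^{(i)}|\big)^{-2}.$$
Then $\int_{\mathbb R^d}\Phi=N_1(2/n)^d$ and $\sum_{t\le N_1}h_x(x_t)^2\le9^d\Phi(x)$.

Fix $\delta\in(0,1)$, and call $x\in\mathcal X$ *crowded* if $\Phi(x)>U/(\delta n^d)$. If $x$ is not crowded, then (9) gives
$$V_{N_1}(x)\ge\frac{c\,\delta\,n^{d+2}}U\ge\frac{c\,\delta\,U}T. \tag{12}$$

*The maximizer is unlikely to be near a crowded point.* Let $\mathcal C$ be the event that $f\in\mathcal G$ and some crowded point lies within $1/(2n)$ of $x^*$. The deterministic set
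$$Y=\{y\in\mathcal X:\Phi(y)>4^{-d}U/(\delta n^d)\}$$
has volume at most $8^d\delta$. Moving a point by at most $1/n$ changes $\Phi$ by a factor of at most $4^d$. On $\mathcal C$, the ball of radius $1/(2n)$ around $x^*$ thus lies in $Y$, and $\|\nabla f\|\le C/n$ on that ball by (7). Taking expected volumes,
$$c\,n^{-d}\,\mathbb P(\mathcal C)\le\int_Y\mathbb P\big(\|\nabla f(y)\|\le C/n\big)\,dy\le C\delta n^{-d},$$
where the last step uses the bounded prior density of $\nabla f(y)$. Therefore $\mathbb P(\mathcal C)\le C\delta$.

*Regret in the second batch.* Suppose that $f\in\mathcal G$, that $\mathcal C$ fails, and that $R_T<\theta U/4$ with $\theta\le1$. At least $T/4$ indices $t>N_1$ then have $\Delta(x_t)\le\theta U/T$. By (7), these points are within $C\sqrt{U/T}\le1/(2n)$ of $x^*$, so they are not crowded. By (7) and (12), they satisfy
$$|\partial_1f(x_t)|^2\le(C\theta/\delta)\,V_{N_1}(x_t).$$
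Every point of the second batch is determined by the first $N_1$ observations. Hence (11) and Markov's inequality give
$$\mathbb P(f\in\mathcal G,\ R_T<\theta U/4)\le C\delta+4\sqrt{C\theta/\delta}.$$
Choosing first $\delta$ and then $\theta$ small proves (8). ∎

### A.3 Proof of Proposition 1 (Worst-Case Guarantee)

Run the first $B-1$ batches of BPE on a grid of spacing $\Theta(T^{-1/2})$, with error probability $1/T$ and its original batch lengths $N_i=\Theta(T^{1-2^{-i}})$. Make three changes:

- Keep a point whenever $\mathrm{UCB}_i(x)\ge\max\mathrm{LCB}_i-\xi$, where $\xi=(\log T)^{2d+6}/\sqrt T$.
- Add to the first batch the $2N$ samples of Algorithm 1 with $B=2$ and $n=\lceil L_T\rceil$. Use them only to compute $\hat x$.
- In batch $B$, play the grid point $\bar x$ nearest to $\hat x$ if it has survived, and any surviving point otherwise.

By Li and Scarlett (2022, Corollary 1 and Appendix A.1), with probability $1-O(1/T)$ all confidence intervals are valid, and those from batch $i$ have width $\widetilde O(N_i^{-1/2})$ on the active set. Their argument applies to any active set determined by earlier batches. On this event, every grid point within $\xi$ of the best grid value survives. Also, every survivor of batch $i$ has gap $\widetilde O(N_i^{-1/2})$, since $\mathcal F_k(\Psi)$ is uniformly Lipschitz by (2).

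Uniformly in $f$, the first $B-1$ batches therefore cost $\widetilde O(\sqrt T)$. The last batch costs $\widetilde O(T/\sqrt{N_{B-1}})=\widetilde O(T^{1/2+2^{-B}})$.

For fixed $f$, apply (5) to $\tilde g$ with $m=1$, and then apply (6). With probability $1-O(1/T)$,
$$\Delta(\bar x)=O_f\big((\log T)^{2d+5}/\sqrt T\big),$$
which is at most $\xi$ for large $T$. Then $\bar x$ survives, and the last batch costs at most $T\xi$. ∎

### A.4 Proof of Theorem 3 (Lower Bound with Plateaus)

**One stage.** Suppose that $f_0\in\mathcal H_k$ attains its maximum over $\mathcal X$ on a whole cube $Q\subseteq\mathcal X$, and let $r>0$. We claim that there is $c_1=c_1(Q,r)>0$ with the following property. For every $T$, some $f_1$ with $\|f_1-f_0\|_k\le r$ also attains its maximum on a cube and has
$$\mathbb E_{f_1}[R_T]\ge c_1B^{-2}T^{\frac{1-\eta}{1-\eta^B}}. \tag{13}$$

Let $\tau_i=\lfloor T^{(1-\eta^i)/(1-\eta^B)}\rfloor$, so that $\tau_0=1$ and $\tau_B=T$. The events
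$$A_i=\{t_{i-1}<\tau_{i-1},\ t_i\ge\tau_i\},\qquad1\le i\le B,$$
cover the sample space. Fix $i$ with $\mathbb P_0(A_i)\ge1/B$, where $\mathbb P_0$ is the law under $f_0$. Write $\tau=\tau_{i-1}$.

There are $M\ge\max\{2,\tau^{1-2\eta}\}$ subcubes $Q_m$ of $Q$ with disjoint interiors, having plateaus $\varphi_m$ of norm at most $C_Q\tau^\eta$:

- If $\eta=\frac12$, two fixed subcubes suffice.
- For the Matérn kernel, split $Q$ into $q^d$ equal cubes, where $q=\lceil\tau^{1/(2\nu+d)}\rceil+1$, and use scaled copies of one smooth plateau for $Q$. By the Fourier formula for the norm, their norms are $O(q^\nu)$.

Set $\epsilon=c_0B^{-1}\tau^{-\eta}$, where $c_0=\min\{\sigma/2,\ r/C_Q\}$. Each function $f_0+\epsilon\varphi_m$ is within $r$ of $f_0$ and attains its maximum on a cube. Let $\mathbb P_m$ be the corresponding law.

Let $E_m$ be the event that $A_i$ holds and at most half of $x_1,\dots,x_{\tau_i}$ lie in the interior of $Q_m$. This event is determined by the seed and the first $\tau$ observations. On $A_i$, it fails for at most one $m$, so $\frac1M\sum_m\mathbb P_0(E_m)\ge\frac1{2B}$.

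At most one plateau is nonzero at any point. The Kullback–Leibler divergences from $\mathbb P_0$ to $\mathbb P_m$, restricted to the first $\tau$ observations, therefore sum to at most $\epsilon^2\tau/(2\sigma^2)$. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_m\mathbb P_m(E_m)\ge\frac1{2B}-\sqrt{\frac{\epsilon^2\tau}{4\sigma^2M}}\ge\frac1{4B}.$$
Under $\mathbb P_m$, the event $E_m$ implies $R_T\ge\epsilon\tau_i/2$. Since $\tau_i\tau_{i-1}^{-\eta}\ge\frac12T^{(1-\eta)/(1-\eta^B)}$, some $m$ gives (13) with $c_1=c_0/16$.

**Iteration.** For fixed $T$, the map $f\mapsto\mathbb E_f[R_T]$ is continuous on $\mathcal H_k$. Indeed, changing $f$ by $\delta$ in the supremum norm changes the regret of any action sequence by at most $2T\delta$. It changes the law of that sequence by at most $\delta\sqrt T/(2\sigma)$ in total variation.

Start with the closed ball $\mathcal F_k(\Psi)$ centered at zero. Suppose that the current ball has radius $2r$ and that its center attains its maximum on a cube $Q$. Choose $T\in\mathcal T$, larger than all previous choices, with $a_T<c_1(Q,r)$, and obtain $f_1$ from (13).

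By continuity, the theorem's inequality at this $T$ holds throughout a closed ball around $f_1$ of some radius at most $r$. That ball lies inside the current one, and we repeat the construction in it. The nested balls have a common point $f$, which satisfies the inequality at every chosen horizon. ∎

### A.5 Proof of Theorem 4 (The Dividing Line)

Statement 2 implies statement 1. We show that divergence of the integral makes every $f\in\mathcal H_k$ quasi-analytic, so that statement 3 implies statement 2 by Theorem 1. We then show that convergence gives plateaus. In that case statement 1 fails by Theorem 3 with $a_T=1/\log T$.

**Preliminaries.** Since $S$ is integrable and $rW'(r)$ is eventually nondecreasing, $W'$ is eventually positive. Replace $W$ on a long initial interval by its tangent line at the right endpoint, and subtract a constant. This changes $W$ by a bounded amount. We may thus assume that $W(0)=0$, that $W'$ is positive and monotone, and that $\kappa(r)=rW'(r)$ is continuous and nondecreasing on $[0,\infty)$. By Tonelli's theorem, statement 3 is equivalent to $\int_1^\infty\kappa(r)r^{-2}\,dr=\infty$.

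For a continuous, nondecreasing, unbounded function $\lambda$ with $\lambda(0)=0$, put $s_j=\min\{r:\lambda(r)=j\}$. Exactly $\lfloor\lambda(u)\rfloor$ of the $s_j$ are at most $u$, so
$$\sum_{j\ge1}\frac1{s_j}=\int_0^\infty\frac{\lfloor\lambda(u)\rfloor}{u^2}\,du,\qquad\sum_{j>J}\log_+\frac r{s_j}=\int_0^r\frac{(\lfloor\lambda(u)\rfloor-J)_+}u\,du. \tag{14}$$

**Divergent case.** Only an upper bound on $S$ is needed here. If $W'$ is nondecreasing, we may replace $W(r)$ by its lower bound $W'(0)r$. We can therefore assume that $W'$ is nonincreasing.

Take $\lambda=\kappa/2$, which is unbounded because the integral diverges, and set $\mathsf M_m=s_1\cdots s_m/m!$. The ratios $\mathsf M_m/\mathsf M_{m-1}=2/W'(s_m)$ are nondecreasing, so $\mathsf M$ is log-convex. By (14),
$$\sum_m\frac{\mathsf M_{m-1}}{m\mathsf M_m}=\sum_m\frac1{s_m}=\infty,\qquad r^m\le s_1\cdots s_m\,e^{W(r)/2}.$$
Using the second inequality with $m+d$ in place of $m$, and the fact that $s_j\to\infty$, we obtain
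$$\int\|\omega\|^{2m}S(\omega)\,d\omega\le1+C(s_1\cdots s_{m+d})^2\int_{\|\omega\|\ge1}\|\omega\|^{-2d}\,d\omega\le C\big((m+d)!\,\mathsf M_{m+d}\big)^2.$$
Since $(m+d)!\le2^{m+d}d!\,m!$, inequality (2) shows that every $f\in\mathcal H_k$ is quasi-analytic.

**Convergent case.** Take $\lambda(r)=\kappa(r)+\sqrt r$, so that $\sum_j1/s_j<\infty$ by (14). Let $\mu$ be the law of $\sum_{j>J}U_j$, where the $U_j$ are independent and uniform on $[-\sqrt d/s_j,\sqrt d/s_j]^d$. For large $J$, it is supported in an arbitrarily small neighborhood of zero.

For $r=\|\omega\|\ge1$, (14) bounds its characteristic function by
$$|\hat\mu(\omega)|\le\prod_{j>J}\min\Big\{1,\frac{s_j}r\Big\}\le\exp\Big(-\int_1^r\frac{\lambda(u)-J-1}u\,du\Big)\le C_J\,e^{-W(r)}.$$
Hence $\int|\hat\mu|^2/S<\infty$.

Given a cube $Q$, let $Q'$ be the concentric cube of half its side length. The Fourier transform of $\mathbf 1_{Q'}$ is bounded, so $\mathbf 1_{Q'}*\mu\in\mathcal H_k$. For large $J$, this function is a plateau for $Q$. ∎
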